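# Lipschitz stability of optimal flow controls without regularization: the critical exponent and the topology of the domain

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study velocity tracking for the steady Navier-Stokes equations in a smooth bounded domain of $\mathbb R^n$, $n=2,3$, with desired velocities in $W^{1,4}$. The force obeys a pointwise Euclidean bound, small enough for the state to be unique. For an open and dense subset of the targets that satisfy a convexity condition on the adjoint state, the optimal control is locally Lipschitz stable in $L^r$ for every $r<n$, even when the control cost vanishes. Without control cost, stability of a locally optimal control in $L^n$ already implies stability in $L^\infty$, and we characterize it exactly. It occurs for some target if and only if the domain is doubly connected ($n=2$) or bounded by tori ($n=3$).

**Key Words:** Flow control, unregularized problems, ball constraints, Lipschitz stability, Hardy inequality, Euler characteristic.

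**AMS Subject Classification.** 49K40, 49K20, 49K30, 35Q30, 76D55

## 0 Introduction

The stability theory of optimal flow control usually relies on a control cost $\frac\gamma2\|f\|_{L^2}^2$ with $\gamma>0$. For the steady Navier-Stokes system, Roubíček and Tröltzsch (2003) proved under a second-order condition that locally optimal controls are Lipschitz stable in $L^r$ for all $2\le r\le\infty$. They admitted general pointwise convex constraints, with balls and boxes as examples. Using the increment formula of Málek and Roubíček (1999), they also obtained global stability at small Reynolds numbers. As their Remark 2.8 points out, their second-order condition excludes $\gamma=0$.

Later work on $\gamma=0$ has concentrated on box constraints and the $L^1$-norm, under a structural hypothesis on the adjoint state or a growth hypothesis on the cost. See Deckelnick and Hinze (2012), Casas, Wachsmuth and Wachsmuth (2017), and Qui and Wachsmuth (2018). For Navier-Stokes flows, Domínguez Corella, Jork, Nečasová and Simon (2023) proved Hölder stability in $L^1$, and Fuica and Jork (2026) derived $L^1$ error estimates. A control with values at the vertices of a box can change only by switching, so even a Lipschitz estimate in $L^1$ gives just the Hölder exponent $1/r$ in $L^r$.

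A force constrained to a ball can also rotate. We therefore ask: *for which $r$ does $L^r$-Lipschitz stability survive at $\gamma=0$ under the constraint $|f(x)|\le\rho(x)$?* We assume a smooth domain, targets in $W^{1,4}$, and a radius $\rho$ that is bounded, bounded away from zero, and small enough for the state to be unique. The answer has three parts.

1. Let $\mathcal U$ be the open set of targets whose optimal adjoint state has all principal strains below $1/2$. For an open and dense subset of $\mathcal U$, the optimal control is unique and locally Lipschitz stable in $L^r$ for every $r<n$, uniformly for small $\gamma\ge0$ (Theorem 4.3). In three dimensions this includes the usual estimate from $L^2$ to $L^2$.
2. At $\gamma=0$, for any locally optimal control, directional stability in $L^n$ is equivalent to Lipschitz stability in $L^\infty$. Both hold exactly when a second-order condition is satisfied and neither the adjoint velocity nor its wall shear has a zero (Theorem 3.4).
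3. Such a control exists for some target if and only if the boundary consists of two curves ($n=2$) or of tori ($n=3$) (Theorem 4.5).

Thus in a disc no target gives Lipschitz stability in $L^2$. In a three-dimensional ball, generic targets in $\mathcal U$ do, but no target gives it in $L^3$. In a solid torus, a nonempty open set of targets gives it in $L^\infty$. To our knowledge, neither the critical exponent nor its dependence on the domain has been observed before.

Several ingredients have precedents. Curvature terms in second-order conditions are treated by Wachsmuth (2006) and Christof and Wachsmuth (2018). Strong convexity of the control set replaces regularization in Veliov and Vuong (2020), for ordinary differential equations. We divide the adjoint velocity by the distance to the wall, a device from the theory of flow separation, cf. Surana, Grunberg and Haller (2006). Our regular fields correspond in the plane to those of Ma and Wang (2005).

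The paper is organized as follows. Section 1 states the problem. Section 2 derives optimality conditions and studies the zeros of the adjoint state. Section 3 gives sufficient and necessary conditions for local stability, with no restriction on the size of the target. Section 4 proves the generic and the topological statements.

## 1 Problem formulation

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded connected open set with $C^\infty$-boundary $\Gamma$. We write $\|\cdot\|_p$ and $\|\cdot\|_{k,p}$ for the norms of $L^p$ and $W^{k,p}$, and $(\cdot,\cdot)$ for the $L^2$-pairing. Given *data* $(\gamma,y,g)$ with $\gamma\ge0$ and $y,g\in L^2(\Omega;\mathbb R^n)$, consider

$$
(\mathfrak P)\quad\begin{cases}
\text{Minimize} & \frac12\|u-y\|_2^2+\frac\gamma2\|f\|_2^2\\
\text{subject to} & (u\cdot\nabla)u-\nu\Delta u+\nabla p=f+g,\quad \operatorname{div}u=0,\quad u|_\Gamma=0,\\
& f\in\mathcal F_{\rm ad}:=\{f\in L^2(\Omega;\mathbb R^n);\ |f|\le\rho\text{ a.e.}\}.
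\end{cases}
$$

Here $y$ is the target, $g$ perturbs the state equation, and $|\cdot|$ is the Euclidean norm. Put

$$V^{k,p}:=\{v\in W^{k,p}(\Omega;\mathbb R^n);\ \operatorname{div}v=0,\ v|_\Gamma=0\},\qquad X:=V^{3,4},\qquad Y:=W^{1,4}(\Omega;\mathbb R^n).$$

Let $N_p$ be the best constant in $\|v\|_p\le N_p\|\nabla v\|_2$ on $V^{1,2}$. Throughout the paper we assume

$$\rho\text{ measurable},\qquad 0<\rho_0\le\rho\le\rho_1<\infty,\qquad N_2N_4^2\|\rho\|_2<\nu^2. \tag{1.1}$$

The last inequality is the uniqueness condition of Roubíček and Tröltzsch (2003). We fix $g_0>0$ with $\kappa:=\nu^{-2}N_2N_4^2(\|\rho\|_2+g_0)<1$ and admit only $\|g\|_2\le g_0$.

By the standard theory, each $f\in\mathcal F_{\rm ad}$ has a unique state $u=u(f+g)$. The states are bounded in $V^{2,2}$ and satisfy $N_4^2\|\nabla u\|_2\le\kappa\nu$. Since $W^{2,2}\subset Y$ compactly, weak $L^2$-convergence of the forces implies convergence of the states in $Y$. In particular, $(\mathfrak P)$ has a solution. We denote the reduced cost by $\Phi(f)$ and understand local optimality in the sense of $L^2$.

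Let $\mathcal K$ be the closed convex hull in $V^{2,2}$ of all these states. It is compact in $Y$. With the Leray projection $P$ and $D(w):=\frac12(\nabla w+\nabla w^\top)$, define for $a\in\mathcal K$

$$L_av:=P\big(-\nu\Delta v+(a\cdot\nabla)v+(v\cdot\nabla)a\big),\qquad L_a^*w:=P\big(-\nu\Delta w-2D(w)a\big).$$

**Lemma 1.1** *For $a\in\mathcal K$ and $\frac32\le p\le4$, the operators $L_a,L_a^*:V^{2,p}\to PL^p$ and $L_a^*:X\to PY$ are isomorphisms. Their inverses are uniformly bounded and depend continuously, in operator norm, on $a\in\mathcal K\subset Y$.*

*Proof.* The Stokes operator is an isomorphism between these spaces, see Galdi (2011), Thm. IV.6.1. The remaining terms are compact and depend continuously on $a\in Y$, by the Sobolev embeddings and the algebra property of $W^{1,4}$. So the operators are Fredholm of index zero. They are injective because $V^{2,3/2}\subset V^{1,2}$ and

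$$(L_av,v)=(L_a^*v,v)\ge(1-\kappa)\nu\|\nabla v\|_2^2.$$

Continuity of inversion and compactness of $\mathcal K$ finish the proof. ∎

Put $S_a:=L_a^{-1}P$ and $R_a:=(L_a^*)^{-1}P$. Integration by parts gives $(S_ah,\psi)=(h,R_a\psi)$. Since the nonlinearity is quadratic, any two states satisfy

$$u_1-u_2=S_a(f_1-f_2+g_1-g_2),\qquad a=\tfrac12(u_1+u_2). \tag{1.2}$$

## 2 Optimality conditions and zeros of the adjoint state

The *adjoint state* of a control with state $u$ is $w:=R_u(y-u)$. It belongs to $V^{2,2}$, and to $X$ if $y\in Y$. Set $E_w:=I-2D(w)$. Subtracting two adjoint equations gives

$$w_1-w_2=R_{u_1}\big(y_1-y_2-E_{w_2}(u_1-u_2)\big). \tag{2.1}$$

For fixed data, let $\tilde f$ be another control, with state $u+v$. Testing $L_uv+P(v\cdot\nabla)v=P(\tilde f-f)$ with $w$ yields the increment formula of Málek and Roubíček (1999):

$$\Phi(\tilde f)-\Phi(f)=(\gamma f-w,\tilde f-f)+\tfrac\gamma2\|\tilde f-f\|_2^2+\tfrac12(E_wv,v). \tag{2.2}$$

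We call $f$, or the triple $(u,w,f)$, *stationary* if the first term on the right is nonnegative for all $\tilde f\in\mathcal F_{\rm ad}$. By (1.2) and (2.2), locally optimal controls are stationary. Stationarity is equivalent to

$$f=\frac{\rho\,w}{\max(|w|,\gamma\rho)}\quad\text{a.e. where the denominator is nonzero.} \tag{2.3}$$

Two stationary triples with the same $\gamma\ge0$ satisfy

$$|f_1-f_2|\le2\rho\,\frac{|w_1-w_2|}{|w_2|}\quad\text{a.e. on }\{w_2\ne0\}. \tag{2.4}$$

Indeed, let $m_i$ be the denominators in (2.3). If $m_1=0$, the bound is $2\rho$ and is obvious. Otherwise write $\frac{w_2}{m_2}-\frac{w_1}{m_1}=\frac{w_2-w_1}{m_2}+\frac{w_1(m_1-m_2)}{m_1m_2}$ and use $|w_1|\le m_1$ and $|m_1-m_2|\le|w_1-w_2|$.

Write $\operatorname{dir}a:=a/|a|$ for $a\neq0$. As in the usual construction of test examples, one can prescribe the adjoint state. If $w\in X$ is nonzero a.e. and $\bar y\in Y$, then

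$$f:=\rho\operatorname{dir}w,\qquad u:=u(f),\qquad y:=u+L_u^*w+(I-P)\bar y \tag{2.5}$$

defines a stationary triple for the data $(0,y,0)$, with $y\in Y$.

Both the numerator and the denominator in (2.4) vanish on $\Gamma$. To remove this common factor, fix $\ell\in C^\infty(\overline\Omega)$, positive in $\Omega$ and equal to $\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$. In normal coordinates, $(w/\ell)(x',s)=\int_0^1\partial_sw(x',\theta s)\,d\theta$. Hence Minkowski's inequality gives

$$\|w/\ell\|_{k-1,p}\le C\|w\|_{k,p}\qquad(w\in V^{k,p},\ 1<p<\infty). \tag{2.6}$$

In particular, $w/\ell\in C^1(\overline\Omega)$ for $w\in X$. On $\Gamma$, this field is the inner normal derivative of $w$, that is, its wall shear. It is tangent to $\Gamma$, because $\operatorname{div}w=0$ reads

$$\nabla\ell\cdot(w/\ell)+\ell\operatorname{div}(w/\ell)=0. \tag{2.7}$$

**Definition 2.1** *A field $w\in X$ is called regular if $\nabla(w/\ell)$ is invertible at every zero of $w/\ell$ in $\overline\Omega$. It is called zero-free if $w/\ell$ has no zero in $\overline\Omega$.*

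Both properties are open in $X$. A zero-free field is regular, and for a regular field $w/\ell$ has finitely many zeros.

We use two kinds of smooth test fields in $X$.

- **(T1)** Let $B\Subset\Omega$ be a ball. Any affine solenoidal field agrees on the concentric ball $\frac12B$ with a field of $X$ supported in $B$. To see this, cut off its stream function or vector potential.
- **(T2)** Any smooth tangent field $\tau$ on $\Gamma$ equals $(z/\ell)|_\Gamma$ for some $z\in X$. Extend $\tau$ smoothly and take $z_i=\sum_j\partial_j\big(\frac12\ell^2(\tau_i\partial_j\ell-\tau_j\partial_i\ell)\big)$.

**Lemma 2.2** *The regular fields are dense in $X$.*

*Proof.* Let $x_0\in\Gamma$ be a zero of $w/\ell$. Then $\nabla(w/\ell)(x_0)$ restricts to an endomorphism $T$ of the tangent space. Let $\lambda$ be its diagonal entry in the normal direction. Dividing (2.7) by $\ell$ and approaching $x_0$ along the normal gives $2\lambda+\operatorname{tr}T=0$. Thus

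$$\det\nabla(w/\ell)(x_0)=-\tfrac12\operatorname{tr}T\,\det T. \tag{2.8}$$

We make three arbitrarily small changes to $w$.

First, choose fields $z_1,\dots,z_m$ from (T2) whose wall shears span every tangent space of $\Gamma$. The pairs $(x,a)\in\Gamma\times\mathbb R^m$ at which $(w+\sum a_jz_j)/\ell$ vanishes form an $m$-dimensional $C^1$-manifold. Apply Sard's theorem to its projection onto $\mathbb R^m$. For almost every $a$, all boundary zeros then have $\det T\ne0$, so they are finite in number.

Second, add a small multiple $sz$ of a field from (T2) whose wall shear vanishes at these zeros and has the identity as its tangential derivative there. The boundary zeros are unchanged and $T$ becomes $T+sI$. For small $s\ne0$, the determinant (2.8) is nonzero at each of them. Hence $|w/\ell|+|\det\nabla(w/\ell)|>0$ on a collar $\{\ell\le\delta\}$, and this persists under small perturbations.

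Third, repeat the Sard argument on $\{\ell>\delta/2\}$, using finitely many fields from (T1) that span $\mathbb R^n$ at each point of its closure. ∎

**Lemma 2.3** *Let $\bar w$ be regular and $1<r<n$. For all $w$ in an $X$-neighbourhood of $\bar w$, which does not depend on $r$,*

$$\big\|\,|z|/|w|\,\big\|_r\le C_r\|z\|_{2,r}\qquad\forall z\in V^{2,r}. \tag{2.9}$$

*Proof.* Extend $w/\ell$ by a bounded linear operator to $W^{2,4}(\mathbb R^n)\subset C^1$, and apply the inverse function theorem near each zero of $\bar w/\ell$. For $w$ close to $\bar w$, we obtain points $x_1(w),\dots,x_m(w)\in\mathbb R^n$ such that

$$\frac{\ell(x)}{|w(x)|}\le C\Big(1+\sum_{j=1}^m\frac1{|x-x_j(w)|}\Big),\qquad x\in\Omega, \tag{2.10}$$

with $C$ and $m$ independent of $w$. Extend $z/\ell$ to $\zeta\in W^{1,r}(\mathbb R^n)$. The assertion follows from (2.6) and Hardy's inequality $\|\zeta/|x-x_j|\|_r\le\frac r{n-r}\|\nabla\zeta\|_r$. ∎

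Now let $(\bar u,\bar w,\bar f)$ be stationary for $(0,\bar y,0)$, where $\bar y\in Y$ and $\bar w$ is regular. Let $H$ be the Hilbert space of vector fields with norm

$$\|h\|_H^2:=\int_\Omega\frac{|\bar w|}\rho|h|^2\,dx.$$

Its dual under $(\cdot,\cdot)$ carries the weight $\rho/|\bar w|$. By (2.9) with $r=\frac32$,

$$\int_\Omega\frac{\rho|z|^2}{|\bar w|}\,dx\le C\|z\|_3\|z\|_{2,2}.$$

So $V^{2,2}\subset H^*$ compactly. By duality with $R_a$, the operator $S_a$ extends to a compact operator $H\to L^2$, which is norm-continuous in $a$. Define

$$Q(h):=\|h\|_H^2+(E_{\bar w}S_{\bar u}h,S_{\bar u}h).$$

The first term comes from the curvature of the ball and takes the place of $\gamma\|h\|_2^2$. We call $h$ *tangent* if $h\cdot\bar w=0$ a.e.

**Definition 2.4** *The triple satisfies (SSC) if $Q(h)>0$ for every nonzero tangent $h\in H$.*

**Proposition 2.5** *If $\bar w$ is regular and (SSC) holds, then $\bar f$ is a strict local minimizer.*

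*Proof.* Suppose that admissible $f_k\ne\bar f$ converge to $\bar f$ in $L^2$ and $\Phi(f_k)\le\Phi(\bar f)$. Put $t_k=\|f_k-\bar f\|_H$ and $h_k=(f_k-\bar f)/t_k$. Along a subsequence, $h_k\rightharpoonup h$ in $H$. By (1.2), $v_k:=(u_k-\bar u)/t_k\to S_{\bar u}h$ in $L^2$.

Since $|f_k|\le|\bar f|=\rho$, we have $2\bar f\cdot(\bar f-f_k)\ge|\bar f-f_k|^2$. Together with (2.2), this gives

$$\tfrac12t_k^2\le(\bar w,\bar f-f_k)=t_k\|\bar w\cdot h_k\|_1\le-\tfrac12t_k^2(E_{\bar w}v_k,v_k).$$

Therefore $\|\bar w\cdot h_k\|_1\to0$, so $h$ is tangent. Moreover,

$$Q(h)\le1+(E_{\bar w}S_{\bar u}h,S_{\bar u}h)\le0.$$

By (SSC), $h=0$, and the last inequality reads $1\le0$. ∎

## 3 Local stability analysis of $(\mathfrak P)$

In this section $(\bar u,\bar w,\bar f)$ is a stationary triple for $(0,\bar y,0)$, with $\bar y\in Y$. We first estimate the adjoint state.

**Lemma 3.1** *Let $\bar w$ be regular and let (SSC) hold. There are $\delta,C>0$ with the following property. If $(u_i,w_i,f_i)$ is stationary for $(\gamma,y_i,g_i)$, $i=1,2$, and the numbers $\gamma$, $\|f_i-\bar f\|_2$, $\|g_i\|_2$, $\|y_1-\bar y\|_2$ and $\|y_2-\bar y\|_Y$ are at most $\delta$, then*

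$$\|w_1-w_2\|_{2,2}\le C\big(\|y_1-y_2\|_2+\|g_1-g_2\|_2\big). \tag{3.1}$$

*Proof.* Otherwise there is a sequence of such pairs, whose index we suppress, with $\delta\to0$ and

$$t:=\|w_1-w_2\|_{2,2}>0,\qquad \|y_1-y_2\|_2+\|g_1-g_2\|_2=o(t).$$

By Lemma 1.1, $u_i\to\bar u$ in $Y$, $w_2\to\bar w$ in $X$, and $w_1\to\bar w$ uniformly. Along a subsequence, $(w_1-w_2)/t\to z$ weakly in $V^{2,2}$ and uniformly.

By (2.4) and (2.9), $(f_1-f_2)/t$ is bounded in $L^{3/2}$. At almost every point we eventually have $|w_i|>\gamma\rho$, hence $f_i=\rho\operatorname{dir}w_i$. So $(f_1-f_2)/t$ converges a.e., and therefore weakly in $L^{3/2}$, to

$$h=\rho\,\Pi z/|\bar w|,$$

where $\Pi(x)$ is the orthogonal projection onto $\bar f(x)^\perp$. The field $h$ is tangent, and it lies in $H$ because $z\in H^*$.

By (1.2) and compactness, $(u_1-u_2)/t\to v:=S_{\bar u}h$ strongly in $L^2$. Now (2.1) shows that $(w_1-w_2)/t\to z=-R_{\bar u}E_{\bar w}v$ strongly in $V^{2,2}$. Thus $\|z\|_{2,2}=1$. On the other hand,

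$$\|h\|_H^2=(h,z)=-(E_{\bar w}v,v),$$

that is, $Q(h)=0$. By (SSC), $h=0$. Hence $v=0$ and $z=0$, a contradiction. ∎

**Theorem 3.2** *Let $\bar w$ be regular and let (SSC) hold. There are $\delta,\eta>0$ such that, whenever $\gamma+\|y-\bar y\|_Y+\|g\|_2<\eta$, problem $(\mathfrak P)$ has exactly one stationary control with $\|f-\bar f\|_2<\delta$. This control is locally optimal, and it tends to $\bar f$ in $L^2$ as the data tend to $(0,\bar y,0)$. For two such sets of data with the same $\gamma$,*

$$\|f_1-f_2\|_r\le C_r\big(\|y_1-y_2\|_{\max(r,2)}+\|g_1-g_2\|_2\big),\qquad1\le r<n. \tag{3.2}$$

*If $\bar w$ is zero-free, then also*

$$\|f_1-f_2\|_\infty\le C\big(\|y_1-y_2\|_4+\|g_1-g_2\|_2\big). \tag{3.3}$$

*The constants do not depend on $\gamma$.*

*Proof.* Decrease $\delta$ from Lemma 3.1 so that Lemma 2.3 applies to $w_2$. By Proposition 2.5, we may also assume that $\bar f$ is the only minimizer of the unperturbed cost on $\mathcal F_{\rm ad}\cap\{\|f-\bar f\|_2\le\delta\}$.

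Minimize the perturbed cost on this weakly compact set. As the data tend to $(0,\bar y,0)$, the costs converge uniformly, so the minimizers converge weakly to $\bar f$. They converge strongly because their norms do not exceed $\|\rho\|_2=\|\bar f\|_2$. For small $\eta\le\delta$ they therefore lie in the open ball, and so they are locally optimal and stationary.

Consider any two stationary controls in that ball. For $r\le2$, $r<n$, estimate (3.2) follows from (2.4), (2.9) and (3.1). This also proves uniqueness. The case $r=\frac32$, formula (1.2) and $W^{2,3/2}\subset L^4$ bound $\|u_1-u_2\|_4$ by a multiple of the right-hand side of (3.1). Then (2.1) gives

$$\|w_1-w_2\|_{2,p}\le C_p\big(\|y_1-y_2\|_p+\|g_1-g_2\|_2\big),\qquad2\le p\le4. \tag{3.4}$$

With (2.4) and (2.9), this proves the rest of (3.2).

If $\bar w$ is zero-free, then $|w_2|\ge c\ell$. So (3.3) follows from (2.4), (3.4) and $\|z/\ell\|_\infty\le C\|z\|_{2,4}$. ∎

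When zeros are present, the modulus of continuity for $r\ge n$ can be determined exactly. For $0<t<\frac12$, put

$$m_n(t):=t|\log t|^{1/n},\qquad m_r(t):=t^{n/r}\quad(n<r\le\infty).$$

**Corollary 3.3** *In the setting of Theorem 3.2, let $n\le r\le\infty$. If $\|y_1-y_2\|_4+\|g_1-g_2\|_2\le t<\frac12$, then $\|f_1-f_2\|_r\le C_rm_r(t)$. If $\bar w$ is not zero-free, there are targets with $\|y_t-\bar y\|_Y=O(t)$ whose controls for $\gamma=0$, $g=0$ satisfy $\|f_t-\bar f\|_r\ge c_rm_r(t)$ for small $t$.*

*Proof.* By (2.4), (2.10) and (3.4),

$$|f_1-f_2|\le C\min\Big(1,\ t+t\sum_j|x-x_j(w_2)|^{-1}\Big).$$

Integration gives the upper bound.

Let $x_0$ be a zero of $\bar w/\ell$. By (T1) or (T2), choose $z\in X$ with $(z/\ell)(x_0)\ne0$. Define $f_t,u_t,y_t$ by (2.5) with $w=\bar w+tz$. By (2.4) and (2.9), $\|f_t-\bar f\|_{7/4}=O(t)$. Since $W^{2,7/4}\subset Y$, both $u_t-\bar u$ and $y_t-\bar y$ are $O(t)$ in $Y$.

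The matrix $\nabla(\bar w/\ell)(x_0)$ is invertible. Hence $\Omega$ contains a truncated open cone with vertex $x_0$ on which the angle between $\bar w$ and $z$ stays away from $0$ and $\pi$. On the part of this cone where $|x-x_0|\ge t$, we have $|f_t-\bar f|\ge ct/|x-x_0|$. Integration gives the lower bound. ∎

We turn to necessary conditions. No regularity in the sense of Definition 2.1 is assumed now, and $\bar w$ may vanish on a set of positive measure.

**Theorem 3.4** *Let $\bar y\in Y$ and let $\bar f$ be locally optimal for $(0,\bar y,0)$. The following are equivalent.*

*(i) For every $\psi\in Y$ there are stationary controls $f_t$ for $(0,\bar y+t\psi,0)$, defined for small $t>0$, with $\|f_t-\bar f\|_n=O(t)$.*

*(ii) The adjoint state $\bar w$ is zero-free and (SSC) holds.*

*(iii) The conclusions of Theorem 3.2 hold, including the $L^\infty$-estimate (3.3).*

*Proof.* Theorem 3.2 gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is clear. Assume (i). Put $Z:=\{x\in\Omega;\ \bar w(x)=0\}$. Let $\Pi(x)$ be the orthogonal projection onto $\bar f(x)^\perp$, which is the identity where $\bar f(x)=0$.

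*Step 1: Linearization.* Consider the Banach space

$$M:=\{(z,h)\in X\times L^n;\ |\bar w|h=\rho\,\Pi z\ \text{ a.e.}\}.$$

The operator $K:=R_{\bar u}E_{\bar w}S_{\bar u}:L^n\to X$ is compact, since it factors through $W^{2,2}\subset Y$. Define $\pi,\Theta:M\to X$ by

$$\pi(z,h):=z,\qquad\Theta(z,h):=z+Kh.$$

Fix $\psi\in Y$. Every sequence $t\downarrow0$ has a subsequence along which $(f_t-\bar f)/t\rightharpoonup h$ in $L^n$ and $f_t\to\bar f$ a.e. By (1.2), $(u_t-\bar u)/t\to S_{\bar u}h$ in $Y$. By (2.1),

$$(w_t-\bar w)/t\to z:=R_{\bar u}\psi-Kh\quad\text{in }X. \tag{3.5}$$

Outside $Z$, differentiating $f_t=\rho\operatorname{dir}w_t$ gives $|\bar w|h=\rho\Pi z$. At almost every point of $Z$ where $z\ne0$, we have $f_t\to\rho\operatorname{dir}z$. There $\bar f$ is parallel to $z$, so $\Pi z=0$. Thus $(z,h)\in M$ and $\Theta(z,h)=R_{\bar u}\psi$. Since $R_{\bar u}Y=X$, the operator $\Theta$ is surjective.

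*Step 2: Both $\pi$ and $\Theta$ are bijective.* A compact perturbation of a semi-Fredholm operator is semi-Fredholm with the same index, see Kato (1976), Thm. IV.5.26. Hence

$$\operatorname{ind}\pi=\operatorname{ind}\Theta\in[0,\infty],$$

and the range of $\pi$ has finite codimension.

Suppose $|Z|>0$. Choose infinitely many disjoint balls $B_j\Subset\Omega$ with $|Z\cap\frac12B_j|>0$. Since $\dim\ker\Pi(x)\le1$, for each $j$ there is a coordinate vector $e$ with $\Pi e\ne0$ on a subset of $Z\cap\frac12B_j$ of positive measure. By (T1), there is $z_j\in X$ supported in $B_j$ and equal to $e$ on $\frac12B_j$. Every $z$ in the range of $\pi$ satisfies $\Pi z=0$ a.e. on $Z$. So the $z_j$ are linearly independent modulo this range, a contradiction.

Thus $|Z|=0$, and $\pi$ is injective. This forces $\operatorname{ind}\pi\le0$. Both indices are therefore zero, and both operators are bijective.

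It follows that the limit in (3.5) is determined linearly by $\psi$ and holds without passing to a subsequence. Moreover, every $z\in X$ arises from some $\psi$.

*Step 3: The field $\bar w$ is zero-free.* Suppose that $\bar w/\ell$ vanishes at $x_0\in\overline\Omega$, and put $\Lambda:=\nabla(\bar w/\ell)(x_0)$. Choose $z\in X$ with $\zeta:=(z/\ell)(x_0)\ne0$, and a direction $\psi$ producing $z$. Let $f_t^\pm,w_t^\pm$ correspond to $\pm\psi$.

Let $\Sigma$ be $\mathbb R^n$ if $x_0\in\Omega$, and the open inner half-space if $x_0\in\Gamma$. By (3.5) and (2.6),

$$t^{-1}(w_t^\pm/\ell)(x_0+t\xi)\to\Lambda\xi\pm\zeta\qquad(\xi\in\Sigma).$$

Rescaling and Fatou's lemma give

$$\liminf_{t\downarrow0}\frac{\|f_t^+-f_t^-\|_n^n}{t^n}\ge\rho_0^n\int_{\{\xi\in\Sigma;\ \Lambda\xi\ne\pm\zeta\}}\big|\operatorname{dir}(\Lambda\xi+\zeta)-\operatorname{dir}(\Lambda\xi-\zeta)\big|^n\,d\xi.$$

This integral diverges for every matrix $\Lambda$.

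- If $\Lambda$ is invertible, take an open cone in $\Sigma$ on which the angle between $\Lambda\xi$ and $\zeta$ stays away from $0$ and $\pi$. There the integrand is at least $c|\xi|^{-n}$ for large $|\xi|$.
- If $\Lambda$ is singular, choose $0\ne e\in\ker\Lambda$ with $\Sigma+\mathbb R_+e\subset\Sigma$. For small $\varepsilon$, the integrand is at least $1$ on $\{\xi\in\Sigma;\ |\xi|<\varepsilon\}+\mathbb R_+e$, which has infinite measure.

This contradicts (i).

*Step 4: (SSC) holds.* The field $\bar w$ is now known to be regular, so $Q$ is defined. For bounded tangent $h$, insert $\tilde f=\rho\operatorname{dir}(\bar f+th)$ into (2.2). We have $\tilde f=\bar f+th+O(t^2)$ in $L^\infty$ and

$$(\bar w,\bar f-\tilde f)=\int_\Omega\rho|\bar w|\Big(1-\frac\rho{\sqrt{\rho^2+t^2|h|^2}}\Big)dx=\frac{t^2}2\|h\|_H^2+O(t^4).$$

Local optimality gives $Q(h)\ge0$. By truncation, this extends to all tangent $h\in H$.

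If $Q(h)=0$, then $h$ minimizes $Q$ among tangent fields. Its Euler equation is $|\bar w|h=\rho\Pi z$, where $z=-R_{\bar u}E_{\bar w}S_{\bar u}h\in V^{2,2}$. By Step 3, $|h|\le C|z|/\ell$, and $z/\ell\in W^{1,2}\subset L^n$. Hence $z=-Kh\in X$ and $(z,h)\in\ker\Theta$. By Step 2, $h=0$. ∎

## 4 Global analysis of $(\mathfrak P)$

Let $\mathcal U$ be the set of $y\in Y$ for which the data $(0,y,0)$ admit a stationary triple with

$$E_w=I-2D(w)\quad\text{positive definite on }\overline\Omega. \tag{4.1}$$

The smallness hypothesis in Section 4 of Roubíček and Tröltzsch (2003), with positive tolerance, is used there to ensure $\|\nabla w\|_\infty<\frac12$, which implies (4.1).

**Proposition 4.1** *For $y\in\mathcal U$, such a triple is globally optimal, and the optimal state and adjoint state are unique. The set $\mathcal U$ is open in $Y$, and $y\mapsto w$ is continuous from $\mathcal U$ to $X$. There is $\delta_0>0$ such that $\mathcal U$ contains every $y\in Y$ within $L^4$-distance $\delta_0$ of the reachable set $u(\mathcal F_{\rm ad})$.*

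*Proof.* The first assertion follows from (2.2).

Let $y_k\to y\in\mathcal U$ in $Y$. Optimal states for $y_k$ are precompact in $Y$, and their limit points are optimal for $y$. So they converge to the unique optimal state, and their adjoint states converge in $X\subset C^1(\overline\Omega)$. This proves openness and continuity.

Finally, let $\|y-u_0\|_4\le\delta\le1$ with $u_0$ reachable, and let $u$ be optimal. Comparing costs gives $\|u-u_0\|_2\le C\delta$. The states are bounded in $L^\infty$, so $\|y-u\|_4\le C\delta^{1/2}$. By Lemma 1.1, $\|\nabla w\|_\infty\le C\delta^{1/2}$, which gives (4.1) for small $\delta$. ∎

To approximate a target by means of (2.5), Lemma 2.2 alone is not enough. On the zero set of the adjoint state, we must also recover the given control, which may lie strictly inside the ball. Oscillating shear flows achieve this.

**Lemma 4.2** *Let $\bar w\in X$ and $\bar f\in\mathcal F_{\rm ad}$, with $\bar f=\rho\operatorname{dir}\bar w$ a.e. on $\{\bar w\ne0\}$. There are regular fields $w_k\to\bar w$ in $X$ such that $\rho\operatorname{dir}w_k\rightharpoonup\bar f$ in $L^2$.*

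*Proof.* Let $\|\cdot\|_*\le\|\cdot\|_2$ be a norm that metrizes weak convergence on bounded subsets of $L^2$. Put $Z=\{x\in\Omega;\ \bar w(x)=0\}$ and fix $\varepsilon>0$.

Choose finitely many disjoint closed cubes $\omega_j\subset\Omega$, with union $\omega$, and a step function $m=\sum_j\mu_je_j1_{\omega_j}$ with $0\le\mu_j<1$ and $|e_j|=1$, such that

$$|\Omega\setminus\omega|<\varepsilon^2,\qquad\|\rho m-\bar f\|_2<\varepsilon.$$

Let $\sigma_j$ be a smooth $1$-periodic function with mean zero and two zeros per period, which is positive on an interval of length $(1+\mu_j)/2$ and negative on the complementary interval. Let $G_j$ be a periodic primitive of $\sigma_j$. Choose unit vectors $e_j'\perp e_j$ and disjointly supported cut-off functions $\chi_j\in C_c^\infty(\Omega)$ equal to $1$ near $\omega_j$. Put

$$\Psi_j:=k^{-1}\chi_j\,G_j(k\,e_j'\cdot x),\qquad\varphi:=\sum_j\big(e_j\,\partial_{e_j'}\Psi_j-e_j'\,\partial_{e_j}\Psi_j\big)\in X.$$

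On $\omega_j$ we have $\varphi=e_j\sigma_j(k\,e_j'\cdot x)$. The mean of $\operatorname{sign}\sigma_j$ is $\mu_j$, so $\operatorname{dir}\varphi\rightharpoonup m$ on $\omega$ as $k\to\infty$. Fix $k$ such that

$$\|1_{Z\cap\omega}\,\rho(\operatorname{dir}\varphi-m)\|_*<\varepsilon.$$

By Lemma 2.2, there are regular $w_t$ with $\|w_t-\bar w-t\varphi\|_X\le t^2$. As $t\downarrow0$, $\operatorname{dir}w_t$ tends a.e. to $\operatorname{dir}\bar w$ outside $Z$, and to $\operatorname{dir}\varphi$ on $Z\cap\omega$. Hence

$$\limsup_{t\downarrow0}\|\rho\operatorname{dir}w_t-\bar f\|_*\le2\varepsilon+2\rho_1\varepsilon.$$

A diagonal choice completes the proof. ∎

**Theorem 4.3** *The set $\mathcal U_{\rm reg}$ of targets in $\mathcal U$ with regular optimal adjoint state is open and dense in $\mathcal U$. Let $\bar y\in\mathcal U_{\rm reg}$. For all data sufficiently close to $(0,\bar y,0)$ in $[0,\infty)\times Y\times L^2$, problem $(\mathfrak P)$ has a unique globally optimal control. These controls satisfy (3.2) for every $r<n$, uniformly in $\gamma$, and Corollary 3.3 applies to them.*

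*Proof.* Openness follows from Proposition 4.1.

Let $\bar y\in\mathcal U$ have the optimal triple $(\bar u,\bar w,\bar f)$. Take $w_k$ from Lemma 4.2 and define $f_k,u_k,y_k$ by (2.5). Since $f_k\rightharpoonup\bar f$, we have $u_k\to\bar u$ in $Y$, and so $y_k\to\bar y$ in $Y$. For large $k$, the field $w_k$ satisfies (4.1). Thus $y_k\in\mathcal U_{\rm reg}$, which proves density.

If $\bar y\in\mathcal U_{\rm reg}$, then $Q(h)\ge\|h\|_H^2$, so Theorem 3.2 applies. For data close enough, the adjoint state $w$ of the local solution is close to $\bar w$ in $X$. It is therefore regular and satisfies (4.1). By (2.2), this solution is globally optimal, and every other global solution has the same state, hence the same adjoint state. Since $w\ne0$ a.e., (2.3) shows that the controls coincide. ∎

It remains to decide when the zero-free case can occur. Consider the following condition on the domain:

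$$\begin{cases}\Gamma\text{ has exactly two components}&\text{if }n=2,\\ \text{every component of }\Gamma\text{ is a torus}&\text{if }n=3.\end{cases} \tag{4.2}$$

Nonvanishing solenoidal fields on closed manifolds were studied by Asimov (1976). We also need a prescribed behaviour at the wall, which we obtain from contact forms.

**Lemma 4.4** *The space $X$ contains a zero-free field if and only if (4.2) holds.*

*Proof.* If $w$ is zero-free, then $w/\ell$ is continuous and nonzero on $\overline\Omega$, and tangent to $\Gamma$. For $n=3$, the Poincaré-Hopf theorem shows that each component of $\Gamma$, being a closed orientable surface, is a torus. For $n=2$, the winding number of $w/\ell$ along each oriented boundary curve equals that of the tangent. It is $1$ on the outer curve and $-1$ on each inner curve. The sum is zero, so there is exactly one inner curve.

Conversely, let (4.2) hold. If $n=2$, then $\overline\Omega$ is diffeomorphic to $[0,1]\times S^1$. With $s$ the first coordinate, the field $w=s(1-s)\nabla^\perp s$ is zero-free.

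Let $n=3$. Glue a solid torus to each component of $\Gamma$. This exhibits $\overline\Omega$ as the complement of an open tubular neighbourhood of a link in a closed orientable $3$-manifold $\mathcal M$. We use three standard facts, see Geiges (2008), Sections 4.1, 3.3 and 2.5.

- By the theorem of Martinet (1971), $\mathcal M$ carries a $1$-form $\alpha$ with $\alpha\wedge d\alpha\ne0$ everywhere.
- Every link can be isotoped to be transverse to $\ker\alpha$.
- Near a transverse knot, there are tubular coordinates in which $\ker\alpha=\ker(d\theta+s^2d\phi)$, where $\theta\in S^1$ and $(s,\phi)$ are polar coordinates on a disc.

After multiplying $\alpha$ by a positive function, and reversing both angles if necessary, we may thus assume that $\alpha=d\theta+s^2d\phi$ on tubes $\{s<2s_0\}$ around the link. By isotopy extension and uniqueness of tubular neighbourhoods, the complement $\mathcal M_0$ of the tubes $\{s<s_0\}$ is diffeomorphic to $\overline\Omega$.

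Choose a smooth function $\mu$ on $\mathcal M_0$ that is positive in the interior and equal to $1$ outside the tubes $\{s<\frac32s_0\}$. Inside these tubes, let it depend only on $s$ and equal $s-s_0$ near $s=s_0$. The form $d\alpha$ is nowhere zero, and it equals $2s\,ds\wedge d\phi$ in the tubes. Hence $\mu\,d\alpha$ is closed.

Transfer this form to $\overline\Omega$ and define $w$ by $\iota_w(dx_1\wedge dx_2\wedge dx_3)=\mu\,d\alpha$. Then $\operatorname{div}w=0$, and $w$ is $\mu$ times a smooth nowhere vanishing field. Since $\mu/\ell$ is smooth and positive on $\overline\Omega$, the field $w$ belongs to $X$ and is zero-free. ∎

**Theorem 4.5** *Assume (1.1).*

*(a) If (4.2) fails, then no locally optimal control for any data $(0,\bar y,0)$ with $\bar y\in Y$ is Lipschitz stable in $L^r$ for any $r\ge n$. Even the directional property (i) of Theorem 3.4 fails.*

*(b) If (4.2) holds, there is a nonempty open subset of $\mathcal U$ near each point of which the unique globally optimal control satisfies the $L^\infty$-estimate (3.3), uniformly for small $\gamma\ge0$.*

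*(c) In every domain, there is a nonempty open subset of $\mathcal U$ on which the optimal control for $\gamma=0$ is locally Lipschitz stable in $L^r$ exactly for $r<n$.*

*Proof.* Part (a) follows from Theorem 3.4 and Lemma 4.4.

For (b), take a zero-free field and multiply it by a small positive number so that (4.1) holds. Formula (2.5) produces a target in $\mathcal U$ with this adjoint state. By Proposition 4.1, nearby targets also have zero-free adjoint states. Now apply Theorems 3.2 and 4.3.

For (c), use (T1) to obtain a field with a nondegenerate interior zero. Such a zero persists under small perturbations in $X$, so by Lemma 2.2 we may take the field regular. Scale it and apply (2.5) as before. All nearby targets lie in $\mathcal U_{\rm reg}$, and their adjoint states are not zero-free. Theorems 4.3 and 3.4 give the assertion. ∎

**Remark 4.6** The hypotheses of Lemma 4.2 in Roubíček and Tröltzsch (2003), on $L^2$-stability of the globally optimal control, formally admit $\gamma=0$, although its proof uses $\gamma>0$. Theorem 4.5(a) shows that this restriction is needed in a disc. For $n=3$, Theorem 4.3 recovers the estimate at $\gamma=0$ near generic targets in $\mathcal U$, for perturbations of the target and of the equation.

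**Remark 4.7** Density of the targets with regular adjoint state is proved only within $\mathcal U$, and we do not know whether it holds in all of $Y$. Theorems 3.2, 3.4 and 4.5(a) do not require (4.1). Perturbations of the cost by a term linear in $f$ are not treated here.
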